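# The computational price of inductive node classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A node classifier may be asked to label the remaining nodes of its training graph (*transduction*), or the nodes of a new graph from the same source (*induction*). On latent position random graphs, efficient transductive methods exist under weak assumptions. Inductive guarantees are limited to particular architectures or to generic kernels, which leaves open whether an efficient general method exists.

We answer this question for piecewise Lipschitz models of every fixed latent dimension. In all of them, transduction takes polynomial time and induction needs only polynomially many nodes. In dimension zero, that is, for stochastic block models, induction takes polynomial time **if and only if Graph Isomorphism is in BPP**. In particular, we obtain a quasi-polynomial learner for all block models, with no condition on separation, balance or rank. In dimension one and above, induction is **as hard as Learning With Errors**. Under that assumption, no efficient learner beats random guessing on a family of models where nearly perfect prediction is possible, even with graphs of arbitrary polynomial size.

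## 1 Introduction

A main attraction of Graph Neural Networks (GNNs) is that they can be trained on one graph and used on another. Hamilton et al. (2017) observed that this inductive problem seems harder than the transductive one, because the new graph has to be aligned with what was learned. Latent position models are a natural place to examine this observation. Both graphs come from the same hidden space, but they share no node and no coordinate system.

In these models, transduction is well understood: one estimates the geometry of the nodes, then runs an ordinary classifier (Tang et al., 2013). For induction, GNNs are known to be universal on block models with an invertible matrix and generic block masses, and on some geometric kernels under injectivity conditions (Keriven et al., 2021). Such conditions rule out a difficult alignment. To our knowledge, it was not known whether they reflect a limitation of the architectures or of the problem:

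> *Is there an efficient inductive learner for all low-dimensional latent position models?*

We show that the answer depends on whether the latent space is discrete (Tab. 1). For block models, the noisy alignment problem can be turned into an **exact** isomorphism problem. With one continuous coordinate, it can encode noisy linear equations modulo 1. Our lower bounds apply to every polynomial-time algorithm, hence to every efficient architecture, positional encoding and training method.

| Latent dimension | Transduction, time | Induction, number of nodes | Induction, time |
|---|---|---|---|
| $d=0$ | polynomial | polynomial | equivalent to Graph Isomorphism |
| fixed $d\ge1$ | polynomial | polynomial | hard under Learning With Errors |

*Table 1: Summary of the results, in the sense of Def. 2.1.*

**Outline.** Sec. 2 defines the two learning problems and establishes the two polynomial columns of Tab. 1, by standard techniques. The main results are in Sec. 3 for block models and in Sec. 4 for positive dimension. Proofs are given in the Appendix.

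**Related work.** Keriven & Viegas (2026) give a statistical framework for inductive learning from one graph. We use their node-level risk, and a finite-size form of their identity between this risk and an ordinary risk on the latent space (Lemma A.1). The functions that GNNs can represent on large random graphs are studied by Keriven et al. (2021) and Keriven & Vaiter (2023), and failures of message passing by Magner et al. (2020). These results concern given architectures. Chen et al. (2019) relate universal approximation to the power of distinguishing non-isomorphic graphs, which is a statement about expressivity on exact inputs.

The closest hardness result is that of O'Donnell et al. (2014). Under a hypothesis on random 3XOR, they show that nearly isomorphic graphs are hard to align when a small constant fraction of edges is altered. Here, instead, the sampling error can be made smaller than any inverse polynomial in the size of the model. Theorem 3.1 shows that in this regime no finite gadget is harder than exact isomorphism. Our construction is a continuous version of the gadget of Cai et al. (1992), on which theirs is also based.

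We also use the similarity distance of Lovász & Szegedy (2010), in a manner close to Zhang et al. (2017), and the cores of Seidman (1983). Shared random rounding comes from replicable learning (Impagliazzo et al., 2022). Both lower bounds use the two-copy test from the non-isomorphism protocol of Goldreich et al. (1991).

## 2 A framework for comparing induction and transduction

### 2.1 Background on latent position models

**Settings.** The latent space is $\mathcal X=[k]\times[0,1]^d$, a union of $k$ *pieces*. A model consists of a probability measure $\mu$ on $\mathcal X$, a measurable $\eta:\mathcal X\to[0,1]$, and a symmetric kernel $w:\mathcal X^2\to[0,1]$. It generates labelled graphs by
$$x_i\overset{iid}{\sim}\mu,\qquad y_i\sim\mathrm{Ber}(\eta(x_i)),\qquad A_{ij}=A_{ji}\sim\mathrm{Ber}(w(x_i,x_j)),\qquad A_{ii}=0.$$
Labels and edges are independent given the $x_i$, which are not observed.

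We write $\mathfrak M_d(k)$ for the models in which every $w_x:=w(x,\cdot)$ is $k$-Lipschitz on each piece, for the sup norm. Thus $\mathfrak M_0(k)$ contains all Stochastic Block Models (SBMs) with at most $k$ blocks. The case $d=1$ covers the piecewise Lipschitz graphons of Airoldi et al. (2013) and Zhang et al. (2017). Throughout, $d$ is fixed and polynomials may depend on it.

**Oracle risk.** On graphs with $m\ge2$ nodes, the expected fraction of errors of a permutation-equivariant rule $h$ equals $\mathbb P(h(A)_1\ne y_1)$. The Bayes rule is equivariant, so the best value is
$$R_m^\star=\min_\varphi\ \mathbb P(\varphi(A)\ne y_1),$$
where $\varphi$ ranges over all binary functions of $A$. This is the risk of an oracle that knows the model and has unlimited time. It is non-increasing in $m$.

### 2.2 Learning against the oracle

Draw a graph with $2n$ nodes and reveal the first $n$ labels. A **transductive** learner sees all edges. An **inductive** learner sees only the edges inside each half, that is, a training graph and an independent test graph. In both cases, the risk is the expected fraction of errors on the second half.

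**Definition 2.1.** An algorithm **learns $\mathfrak M_d$** if, for some polynomial $n=n(k,m,1/\varepsilon)$, its risk is at most $R_m^\star+\varepsilon$ for all $k,m$, all $\varepsilon\in(0,1)$ and every model in $\mathfrak M_d(k)$. It receives $k,m,\varepsilon$ as inputs. It is **efficient** if it runs in randomized polynomial time.

The parameter $m$ cannot be avoided. Take two disjoint cliques with opposite labels and masses $1/2\pm\gamma$. Then $R_m^\star\to0$, yet at any fixed size every inductive rule has risk close to $1/2$ when $\gamma$ is small enough.

**Proposition 2.2.** *For every $d$, an efficient transductive algorithm learns $\mathfrak M_d$.*

**Proposition 2.3.** *For every $d$, an inductive algorithm with unrestricted running time learns $\mathfrak M_d$.*

Any obstacle to efficient induction is therefore computational, and is caused by the missing edges between the two halves.

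**Similarity distance.** Our efficient algorithms use the pseudo-distance
$$D(x,x')=\int|\langle w_x-w_{x'},w_z\rangle|\,d\mu(z),$$
where inner products and norms of functions are taken with respect to $\mu$. On a graph with $n$ nodes, it is estimated by
$$\hat D(i,j)=n^{-2}\sum_l|(A^2)_{il}-(A^2)_{jl}|.$$

## 3 Block models

**Theorem 3.1 (Induction on SBMs).** *An efficient inductive algorithm learns $\mathfrak M_0$ if and only if Graph Isomorphism is in BPP. Unconditionally, an inductive algorithm learns $\mathfrak M_0$ in time*
$$\mathrm{poly}(k,m,1/\varepsilon)+\exp\big((\log k)^{O(1)}\big).$$

### 3.1 From approximate to exact isomorphism

Fitting an SBM to each graph gives two models that are only approximately isomorphic. They may even have different numbers of blocks: a rare block can appear in one graph only, and two similar blocks can be resolved in one graph only. Such borderline cases exist at every sample size. We therefore compute a coarser summary, which with high probability is *exactly* the same for both graphs, up to isomorphism.

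**The learner.** Set
$$s=\frac{\varepsilon}{km^2},\qquad \tau=\frac{\varepsilon}{m^2},\qquad T=\frac{s\tau^2}{k},\qquad \rho=\frac{\varepsilon T}{10k^2}.$$
Draw independently $\omega,\omega'$ uniform on $[0,1]$ and $t$ uniform on $[T,2T]$. With these **same** three numbers, process each graph as follows.

1. **Prune.** Repeatedly delete any node that has fewer than $(2-\omega)sn$ remaining nodes, itself included, within $\hat D$-distance $(1+\omega)\rho$.
2. **Link.** Group the remaining nodes into *classes*, the connected components of the relation $\hat D\le t$.
3. **Round.** Colour each class $C$ by $|C|/n$. Colour each pair $C,C'$, equal or not, by $\sum_{i\in C,j\in C'}A_{ij}/(|C||C'|)$. Replace each colour $z$ by $\lfloor z/s+\omega'\rfloor$. This coloured graph is the *summary*.

A training class *matches* a test class if some isomorphism of summaries maps the first to the second. Each test node receives the majority label of the training nodes in all the classes that match its own. Deleted test nodes receive the majority label of the deleted training nodes. Ties and empty votes give $0$, and so does a summary with more than $k$ classes.

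It matters that pruning is iterated. Every surviving node is then close to a *surviving* block of non-negligible mass, so rare blocks cannot create accidental bridges in Step 2.

**Proposition 3.2.** *For a suitable polynomial $n$, this learner has risk at most $R_m^\star+12\varepsilon$ on $\mathfrak M_0(k)$. It runs in polynomial time, apart from at most $k^2$ isomorphism tests between rooted coloured graphs with at most $k$ vertices.*

### 3.2 Isomorphism cannot be avoided

**Proposition 3.3.** *If an efficient inductive algorithm learns $\mathfrak M_0$, then Graph Isomorphism is in BPP.*

The proof uses equal block masses and edge probabilities in $\{0,1/2,1\}$. The blocks are then easy to recover in each graph, and the only difficulty is to match them.

Isomorphism of rooted coloured graphs reduces in polynomial time to Graph Isomorphism (see Köbler et al., 1993). The latter is decidable in time $\exp((\log v)^{O(1)})$ on $v$ vertices (Babai, 2016). Theorem 3.1 thus follows from the two propositions, after rescaling $\varepsilon$.

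## 4 Models with one latent dimension

### 4.1 Background on Learning With Errors

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|v\|$ be the distance from $v$ to the nearest integer. Fix a dimension $\lambda$, the modulus $q=2^\lambda$, and a uniform secret $z\in\{0,\dots,q-1\}^\lambda$. A Learning With Errors (LWE) sample (Regev, 2009) is a pair
$$(g,\ \langle g,z\rangle/q+e)\in\mathbb Z_q^\lambda\times\mathbb T,$$
where $g$ is uniform and $e$ is a centred Gaussian with standard deviation $\lambda^{-c}$.

**Assumption 4.1.** For every constant $c>0$, no randomized polynomial-time algorithm distinguishes polynomially many LWE samples from uniform pairs with non-negligible advantage.

We will also use the following known result. If, for some $c$, such an algorithm has constant advantage for all large $\lambda$, then the worst-case lattice problem GapSVP, with some polynomial approximation factor, is solvable in randomized polynomial time. This combines the reduction of Peikert (2009) with the search-to-decision reduction of Micciancio & Peikert (2012); see Brakerski et al. (2013, Sec. 2).

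### 4.2 Induction is harder than transduction

**Theorem 4.2 (Hardness in dimension one).** *There are polynomials $k(\lambda),m(\lambda)$ and efficiently samplable distributions $\mathcal D_\lambda$ over $\mathfrak M_1(k(\lambda))$ with the following properties.*

1. *For large $\lambda$, a model drawn from $\mathcal D_\lambda$ satisfies $R^\star_{m(\lambda)}\le2^{-\lambda}$ with probability at least $1-2^{-\lambda}$.*
2. *Under Ass. 4.1, for every polynomial $n(\lambda)$, every polynomial-time inductive algorithm has average risk at least $1/2-\lambda^{-\omega(1)}$ over $\mathcal D_\lambda$. This holds even if it is given the model.*

**Corollary 4.3.** *If an efficient inductive algorithm learns $\mathfrak M_d$ for some $d\ge1$, then GapSVP with some polynomial factor is solvable in randomized polynomial time.*

On the same models, Prop. 2.2 reaches any inverse-polynomial risk in polynomial time. Removing the edges between training and test nodes therefore takes efficient learners from nearly perfect prediction to random guessing.

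**The construction.** Let $N=2\lambda^2$, $M=N^2$, $K=MN$ and $\xi=1/(32K)$, with $\lambda\ge2$. For $i\le N$, let $p_i$ be the $(16K+i)$-th prime, so that $16K<p_i\le(17K)^2$. Given $a_{ri}\in\mathbb Z_{p_i}$ and $b\in\mathbb T^M$, we encode the system
$$\sum_{i=1}^N\frac{a_{ri}\theta_i}{p_i}=b_r\pmod 1,\qquad r\in[M],\tag{1}$$
with unknowns $\theta_i\in\mathbb Z_{p_i}$, in a model $\mathcal M(a,b)$.

A latent point is a tuple $(y,r,i,u,v)$. Its *side* $y\in\{0,1\}$ is its label, its *cell* is $(r,i)\in[M]\times[N]$, and $(u,v)\in\mathbb Z_{p_i}\times\mathbb T$. Number the cells by a bijection $\nu$ onto $[K]$, and put $Z=K(K+1)$. On each side, cell $(r,i)$ has mass $\nu(r,i)/Z$, and $(u,v)$ is uniform within it.

Let $\psi(v)$ equal $1$ for $\|v\|\le\xi/2$ and $0$ for $\|v\|\ge\xi$, with linear interpolation in between. For two points on the same side $y$, with coordinates $(u,v)$ and $(u',v')$, the kernel is:

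| First cell | Second cell | Kernel |
|---|---|---|
| $(r,i)$ | $(r,i)$ | $1$ |
| $(r,i)$, $r<M$ | $(r+1,i)$ | $\mathbf 1\{u=u'\}$ |
| $(r,i)$, $i<N$ | $(r,i+1)$ | $\psi(v+a_{ri}u/p_i-v')$ |
| $(r,N)$ | $(r,1)$ | $\psi(v+a_{rN}u/p_N-yb_r-v')$ |

It is extended symmetrically and vanishes elsewhere, in particular between sides. We call the second line *column links*, and the last two *row links*.

There is one piece for each $(y,r,i,u)$, and $\psi$ is $64K$-Lipschitz. Hence $\mathcal M(a,b)\in\mathfrak M_1(k)$ with $k=2K(17K)^2$.

**Why it is hard.** Columns copy the unknowns and rows accumulate partial sums. Side $0$ encodes the homogeneous system, and side $1$ encodes (1). A nearly exact solution of (1) makes the sides nearly isomorphic, so labels cannot be predicted. If (1) has no approximate solution, the oracle can tell the sides apart. A successful learner would distinguish these two cases.

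Distinct primes keep each cell small, while the sums in (1) lie on an exponentially fine grid. Related changes of modulus appear in Brakerski et al. (2013) and Brakerski & Vaikuntanathan (2015).

## 5 Conclusion and outlooks

On low-dimensional latent position models, what separates induction from transduction at the polynomial scale is the cost of aligning two graphs. For block models, this cost is exactly that of Graph Isomorphism. With one continuous coordinate, it is at least that of LWE. Under Ass. 4.1, some structural condition beyond piecewise smoothness is thus necessary for efficient inductive learning.

**Outlooks.** Our polynomials are large, and we have not optimized them. The hard models have many pieces, so the case of a globally Lipschitz graphon on $[0,1]$ with uniform latent variables remains open. It would also be useful to know how many edges between the two graphs are needed to restore efficiency.

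# Appendix

App. A contains the common lemmas and the proofs for Sec. 2. App. B treats block models, and App. C the reduction from LWE.

Graphs are always coupled by writing $A_{ij}=\mathbf 1\{U_{ij}\le w(x_i,x_j)\}$ with shared uniform variables $U_{ij}$. In the algorithms, real numbers are truncated to polynomially many bits, which changes the probability bounds below by exponentially small amounts.

## A General framework: proofs

### A.1 Four lemmas

For a finite partition $\mathcal C$ of $\mathcal X$, let
$$R(\mathcal C)=\sum_{C\in\mathcal C}\min_{j\in\{0,1\}}\mathbb P(x\in C,\ y=j).$$
If $f:\mathcal X\to[0,1]$ is constant on each part, then $\mathbb E|f(x)-y|\ge R(\mathcal C)$.

**Lemma A.1.** *Let $\varphi$ be a binary function of $m$-node graphs, and let $f(x)=\mathbb P(\varphi(A)=1\mid x_1=x)$. Then*
$$\mathbb P(\varphi(A)\ne y_1)=\mathbb E|f(x)-y|,\qquad |f(x)-f(x')|\le m\|w_x-w_{x'}\|_1.$$

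*Proof.* The identity holds because $y_1$ and $A$ are independent given $x_1$. Moving $x_1$ from $x$ to $x'$ changes each of the $m-1$ entries $A_{1j}$ with probability $\|w_x-w_{x'}\|_1$, and changes no other edge. ∎

**Lemma A.2.** *Majority vote within the parts of a fixed partition $\mathcal C$, on $n$ i.i.d. labelled points, has expected risk at most $R(\mathcal C)+\sqrt{|\mathcal C|/n}$.*

*Proof.* Let $\Delta_C=\mathbb E[(2y-1)\mathbf 1_C(x)]$, and let $\hat\Delta_C$ be its empirical version. A wrong vote in $C$ costs $|\Delta_C|$, and implies $|\Delta_C|\le|\hat\Delta_C-\Delta_C|$. The expected excess risk is thus at most $\sum_C\sqrt{\mu(C)/n}\le\sqrt{|\mathcal C|/n}$. ∎

Cut $\mathcal X$ into $J(\zeta)=k\lceil k/\zeta\rceil^d$ cubes of side at most $\zeta/k$, called *$\zeta$-boxes*. Two points of the same box satisfy $\|w_x-w_z\|_\infty\le\zeta$, hence $D(x,z)\le\zeta$. When $d=0$, the boxes are the blocks and we may take $\zeta=0$.

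**Lemma A.3.**

1. *Let $\delta\le1$ and $n\ge16/\delta$. With probability at least $1-2n^2e^{-n\delta^2/64}$, all nodes of an $n$-node graph satisfy $|\hat D(i,j)-D(x_i,x_j)|\le\delta$.*
2. *If the $\zeta$-boxes of $x$ and $x'$ both have mass at least $s$, then $\|w_x-w_{x'}\|_2^2\le2D(x,x')/s+2\zeta$.*

*Proof.* (1) For $i\ne l$, given $x_i,x_l$, the variable $(A^2)_{il}$ is binomial with parameters $n-2$ and $\langle w_{x_i},w_{x_l}\rangle$. For $i\ne j$, given $x_i,x_j$, the variables $|\langle w_{x_i}-w_{x_j},w_{x_l}\rangle|$, $l\notin\{i,j\}$, are i.i.d. in $[0,1]$ with mean $D(x_i,x_j)$.

This gives at most $n^2$ averages of $n-2$ terms. By Hoeffding's inequality, all are within $\delta/8$ of their means with the stated probability. The error in $\hat D$ is then at most $3\delta/8+8/n\le\delta$, where $8/n$ accounts for the excluded indices.

(2) Let $F=w_x-w_{x'}$. For $z$ in the box of $x$, we have $|\langle F,w_x\rangle|\le|\langle F,w_z\rangle|+\zeta$. Averaging over the box gives $|\langle F,w_x\rangle|\le D(x,x')/s+\zeta$. The same holds for $x'$, and $\|F\|_2^2=\langle F,w_x\rangle-\langle F,w_{x'}\rangle$. ∎

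**Lemma A.4.** *Suppose that labels are deterministic, and that a measure-preserving bijection $\sigma$ of the latent space preserves $w$ and flips every label. Then any predictor that uses only the test graph and independent side information errs at each test node with probability $1/2$.*

*Proof.* Applying $\sigma$ to all test latent variables shows that $(A,y_i)$ and $(A,1-y_i)$ have the same law. ∎

### A.2 Proof of Prop. 2.2

Set $\zeta=(\varepsilon/m)^2$, $s=\varepsilon/J(\zeta)$, $T=s\zeta$, $n_0=\lceil J(T)/\varepsilon\rceil$ and $n_1=\lceil(n_0+1)/\varepsilon^2\rceil$. Draw $t$ uniformly in $[T,2T]$. Use the first $n_0$ labelled nodes as centres and the next $n_1$ as voters.

Assign each voter and each test node to the first centre within $\hat D$-distance $t$, or to an extra part if there is none. Predict by majority vote within parts. Let $\mathcal C$ be the partition of $\mathcal X$ defined in the same way from $D$, and let $C_0$ be its extra part.

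*Approximation.* A point whose $T$-box contains a centre is not in $C_0$. Since $p(1-p)^{n_0}\le1/n_0$, we get $\mathbb E\mu(C_0)\le J(T)/n_0\le\varepsilon$.

Call a point heavy if its $\zeta$-box has mass at least $s$. The other points have total mass at most $\varepsilon$. Two heavy points in the same part other than $C_0$ are at distance at most $4T$. By Lemma A.3(2), they satisfy $\|w_x-w_{x'}\|_1\le\sqrt{10\zeta}\le4\varepsilon/m$.

Apply Lemma A.1 to the oracle rule. Its function $f$ is within $5\varepsilon+\mu(C_0)$, in $L^1(\mu)$, of a function that is constant on each part. Hence $\mathbb E R(\mathcal C)\le R_m^\star+6\varepsilon$.

*Estimation.* Given $t$ and the centres, Lemma A.2 bounds the cost of voting by $\varepsilon$. Fix a test node and put $\delta=\varepsilon T/(2n_0(n_1+1))$. With probability at least $1-\varepsilon$ over $t$, none of the $n_0(n_1+1)$ relevant true distances is within $\delta$ of $t$.

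For polynomial $n$, Lemma A.3(1) holds on the $2n$-node graph with probability at least $1-\varepsilon$. On both events, the prediction is the vote for $\mathcal C$. The risk is at most $R_m^\star+9\varepsilon$, and we rescale $\varepsilon$. ∎

### A.3 Proof of Prop. 2.3

Let $\zeta=\varepsilon/m^2$, $J=J(\zeta)$ and $L=\lceil2Jm/\varepsilon\rceil$. On each pair of $\zeta$-boxes, replace $w$ by a constant multiple of $\zeta$, with error at most $3\zeta$. Replace the law of (box, label) by one whose entries are multiples of $1/L$, at total variation distance at most $\varepsilon/m$.

The result is an SBM whose law of $(A,y_1)$ on $m$ nodes is within $3\varepsilon$ of the true one. It belongs to a fixed list, of logarithmic size at most $J^2\log(1+1/\zeta)+2J\log(L+1)$. The set $\Phi$ of oracle rules of the listed models therefore contains a rule with true risk at most $R_m^\star+6\varepsilon$.

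Cut the training graph into $\lfloor n/m\rfloor$ disjoint induced subgraphs with $m$ nodes. These are i.i.d., so empirical risk minimization over $\Phi$ has expected excess risk $O(\sqrt{\log(2|\Phi|)/\lfloor n/m\rfloor})$. This is at most $\varepsilon$ for polynomial $n$. Apply the selected rule to each test node together with $m-1$ other test nodes, and rescale $\varepsilon$. ∎

## B Block models: proofs

### B.1 Proof of Prop. 3.2

We use the parameters of Sec. 3.1, and set
$$\delta=\frac{\varepsilon}{12}\min\{\rho/k,\ s^3/k^2\},\qquad\kappa=\delta/\rho.$$
Note that $\delta\le\rho\le s$ and $\delta<s/k$. Discard the blocks of mass zero.

**Step 1: the population summary.** For $\beta\in[-1,2]$, let $U(\beta)$ be the largest set $U$ of blocks such that
$$\mu\{z\in U: D(x,z)\le(1+\beta)\rho\}\ge(2-\beta)s\qquad\text{for all }x\in U.\tag{2}$$
It exists because (2) is preserved by unions, and it increases with $\beta$.

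Write $U=U(\omega)$. It contains every *heavy* block, meaning one of mass at least $2s$, since such a singleton satisfies (2). Moreover, by (2), every $x\in U$ is within distance $2\rho$ of some $x^*\in U$ of mass at least $s/k$.

The population classes are the components of $U$ under the relation $D\le t$. Each class $C$ has mass $p_C\ge s$, by (2) and $2\rho\le t$. Let $\bar w(C,C')$ be the $\mu$-average of $w$ on $C\times C'$. Rounding the numbers $p_C$ and $\bar w(C,C')$ as in the algorithm defines a coloured graph $\Sigma$. It depends only on the model and on $(\omega,t,\omega')$.

**Step 2: good events.** Consider the following conditions on the thresholds.

- (T1) $U(\omega-\kappa)=U(\omega+\kappa)$. The map $U(\cdot)$ has at most $k$ jumps, so this fails with probability at most $2k\kappa\le\varepsilon/6$.
- (T2) No distance between blocks is within $5\rho$ of $t$. This fails with probability at most $5k^2\rho/T=\varepsilon/2$.
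- (T3) No $p_C$ or $\bar w(C,C')$ is within $3\delta/s^2$ of a rounding boundary. Given $\omega,t$, this fails with probability at most $2k^2\cdot6\delta/s^3\le\varepsilon$.

Consider also the following conditions on a graph, where $\hat\mu$ is the empirical law of its blocks.

- (G1) $|\hat D(i,j)-D(x_i,x_j)|\le\delta$ for all $i,j$.
- (G2) $\sum_x|\hat\mu(x)-\mu(x)|\le\delta$.
- (G3) For all classes, $\hat e_{CC'}:=n^{-2}\sum_{x_i\in C,\,x_j\in C'}A_{ij}$ is within $\delta$ of $e_{CC'}:=p_Cp_{C'}\bar w(C,C')$.

Lemma A.3(1) controls (G1). The sum in (G2) has mean at most $\sqrt{k/n}$. Given the thresholds, $\hat e_{CC'}$ has bias at most $1/n$. Its variance is at most $1/n$, since terms with disjoint indices are independent. For polynomial $n$, each graph therefore satisfies (G1)–(G3) with probability at least $1-\varepsilon$.

All conditions hold, for both graphs, with probability at least $1-4\varepsilon$.

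**Step 3: both summaries equal $\Sigma$.** Assume all these conditions, and consider either graph. Pruning returns the largest node set $\hat U$ in which no node can be deleted.

Take a block $x\in U(\omega-\kappa)$. The blocks of $U(\omega-\kappa)$ within distance $(1+\omega)\rho-\delta$ of $x$ have mass at least $(2-\omega)s+\delta$, because $\kappa s\ge\delta$. By (G1) and (G2), no node with block in $U(\omega-\kappa)$ is ever deleted.

Conversely, by (G1) and (G2), the set of blocks represented in $\hat U$ satisfies (2) with $\beta=\omega+\kappa$. With (T1), this gives $\hat U=\{i:x_i\in U\}$.

By (T2) and (G1), two nodes of $\hat U$ are linked exactly when their blocks are. It remains to check that absent blocks do not affect connectivity. Every block $x^*$ is present, by (G2) and $\delta<s/k$, and it is linked to $x$. If $x,z\in U$ are linked, then (T2) gives
$$D(x^*,z^*)\le(t-5\rho)+4\rho\le t.$$
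Any path between present blocks can therefore be rerouted through present blocks, and every class contains a present block. The empirical classes are thus exactly the node sets of the population classes.

Let $\hat p_C$ and $\hat w=\hat e_{CC'}/(\hat p_C\hat p_{C'})\in[0,1]$ be the empirical mass and density. We have $|\hat p_C-p_C|\le\delta$, and
$$p_Cp_{C'}\,|\hat w-\bar w(C,C')|\le\hat w\,|p_Cp_{C'}-\hat p_C\hat p_{C'}|+|\hat e_{CC'}-e_{CC'}|\le3\delta.$$
By (T3), all rounded colours are those of $\Sigma$.

Let $\Gamma$ be the automorphism group of $\Sigma$. Let $\mathcal O$ be the partition of the blocks into $C_0=[k]\setminus U$ and the unions of classes along orbits of $\Gamma$. We have shown that, on the good events, the learner outputs the majority vote for $\mathcal O$. Since $\mathcal O$ is independent of the data, Lemma A.2 bounds the risk, for polynomial $n$, by
$$\mathbb E R(\mathcal O)+5\varepsilon.\tag{3}$$

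**Step 4: the oracle cannot separate an orbit.** Fix any value of the thresholds. Let $C(x)$ be the class of $x$, or $C_0$ if $x\notin U$. Set $\bar w=0$ on pairs involving $C_0$, and let $\Gamma$ fix $C_0$.

Draw $x,z\sim\mu$ independently. Resample them independently within $C(x)$ and $C(z)$ to obtain $x',z'$. All four blocks have law $\mu$, so they are all heavy except with probability at most $8ks$.

A class has diameter at most $2kT$. By Lemma A.3(2), two heavy blocks of one class satisfy $\|w_x-w_{x'}\|_1\le\sqrt{2kT/s}=\sqrt2\,\tau$. Now $z$ is independent of $(x,x')$, and $x'$ is independent of $(z,z')$. Passing from $w(x,z)$ to $w(x',z)$ and then to $w(x',z')$, Jensen's inequality gives
$$\mathbb E\,|w(x,z)-\bar w(C(x),C(z))|\le2\sqrt2\,\tau+8ks\le11\varepsilon/m^2.$$

Let $\tilde p$ and $\tilde w$ be the averages of $p$ and $\bar w$ over $\Gamma$, where $p_{C_0}=\mu(C_0)$. They are $\Gamma$-invariant. They are also entrywise within $s$ of $p$ and $\bar w$, because $\Gamma$ preserves colours.

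Build an $m$-node graph $\tilde A$ with kernel $\tilde w$, in which node $1$ has class $C(x_1)$ and the other nodes have i.i.d. classes with law $\tilde p$. Each of these can be coupled with $C(x_i)$ so that they differ with probability at most $ks$. Therefore
$$\mathbb P(\tilde A\ne A)\le mks+\tfrac{m^2}{2}\big(11\varepsilon/m^2+s\big)\le7\varepsilon.$$

By invariance, the law of $\tilde A$ given $(x_1,y_1)$ depends only on the part of $\mathcal O$ containing $x_1$. Every rule $\varphi$ thus satisfies $\mathbb P(\varphi(\tilde A)\ne y_1)\ge R(\mathcal O)$. Taking the oracle rule yields $R(\mathcal O)\le R_m^\star+7\varepsilon$, and (3) concludes the proof of the risk bound.

Finally, deciding whether two classes match is one rooted isomorphism test, and all other operations take polynomial time. ∎

### B.2 Proof of Prop. 3.3

Let $H_0,H_1$ be nonempty graphs with the same number of vertices. Adding a universal vertex to each makes them connected and does not change whether they are isomorphic.

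Take the $k$ vertices of $H_0\sqcup H_1$ as blocks of equal mass, with label $y$ on $H_y$. Let $w$ equal $1$ within a block, $1/2$ between adjacent blocks, and $0$ otherwise.

If $H_0\cong H_1$, Lemma A.4 shows that every inductive learner has risk $1/2$.

Suppose $H_0\not\cong H_1$. Distinct blocks satisfy $\|w_x-w_{x'}\|_2^2\ge1/(2k)$, hence $D(x,x')\ge1/(4k^2)$ by Lemma A.3(2). On the event of Lemma A.3(1) with $\delta=1/(10k^2)$, thresholding $\hat D$ at $1/(8k^2)$ recovers the partition of the nodes into blocks.

A given pair of nodes realizes a given edge of $H_0\sqcup H_1$ with probability at least $1/(2k^2)$, independently over disjoint pairs. For a fixed polynomial $m(k)$, the quotient of the graph by its recovered blocks is therefore $H_0\sqcup H_1$ with probability at least $9/10$. The isomorphism type of the component of node $1$ then gives its label, so $R_m^\star\le1/10$. With $\varepsilon=1/10$, the learner has risk at most $1/5$.

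We can sample both graphs with their labels, run the learner, and check a uniformly chosen test node. A constant number of repetitions distinguishes risk $1/2$ from risk at most $1/5$. ∎

## C One latent dimension: proofs

### C.1 The distribution $\mathcal D_\lambda$

Split $[N]$ into $\lambda$ groups $I_j$ of size $2\lambda$, and put $Q_j=\prod_{i\in I_j}p_i\ge4^\lambda$. Given pairs $(g_r,b_r)_{r\le M}$ in $\mathbb Z_q^\lambda\times\mathbb T$, the Chinese remainder theorem provides, in polynomial time, residues $a_{ri}$ such that
$$\sum_{i\in I_j}\frac{a_{ri}}{p_i}=\frac{\lfloor Q_jg_{rj}/q\rfloor}{Q_j}\pmod1.\tag{4}$$
We associate the model $\mathcal M(a,b)$ with these pairs. The distribution $\mathcal D_\lambda$ is its law when the pairs are independent and uniform.

### C.2 Proof of Thm. 4.2(1)

Call $b$ *far* if no $\theta\in\prod_i\mathbb Z_{p_i}$ satisfies every equation of (1) within $1/8$. For fixed $a,\theta$ and uniform $b$, each equation holds within $1/8$ with probability $1/4$, independently. Hence $b$ fails to be far with probability at most
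$$(17K)^{2N}4^{-M}=(17N^3)^{2N}4^{-N^2},$$
which is at most $2^{-\lambda}$ for large $\lambda$. Assume from now on that $b$ is far.

**Degrees reveal cells.** Take a point $x$ in the cell numbered $\nu$. Its own cell contributes $\nu/Z$ to $\int w_x\,d\mu$. Each column link contributes at most $K/(Zp_i)\le1/(16Z)$. Each row link contributes at most $2\xi K/Z=1/(16Z)$. There are at most four links, so
$$Z\int w_x\,d\mu\in[\nu,\ \nu+1/4].$$
By Hoeffding's inequality, rounding $Z\deg(j)/(m-1)$ to the nearest integer gives the cell of every node $j$, except with probability at most $2m\exp(-(m-1)/(8Z^2))$.

**Transversals reveal sides.** A *transversal* is a choice of one node in each of the $K$ cells, such that nodes in linked cells are adjacent. The links connect all cells and no edge joins the two sides, so a transversal lies in one side.

Almost surely, side $1$ has none. Indeed, the column links would force a common value $u=\theta_i$ in column $i$. Each row link would force the argument of $\psi$ to be within $\xi$ of an integer. Summing these arguments around row $r$ cancels the coordinates $v$, and gives
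$$\Big\|\sum_i a_{ri}\theta_i/p_i-b_r\Big\|\le N\xi\le1/8$$
for every $r$. This is impossible when $b$ is far.

On side $0$, any choice of nodes with $u=0$ and $\|v\|\le\xi/4$, one per cell, is a transversal. Each of these $K$ regions has mass at least $\pi_0=\xi/(2Z(17K)^2)$. All are occupied except with probability at most $Ke^{-m\pi_0}$.

**The rule.** Compute the cells from the degrees. Predict $0$ if node $1$ belongs to a transversal or is adjacent to one of its nodes, and predict $1$ otherwise. Each cell is a clique on each side, so this rule is correct outside the two exceptional events above. Since $Z$ and $1/\pi_0$ are polynomial in $\lambda$, their total probability is at most $2^{-\lambda}$ for a suitable polynomial $m(\lambda)$. ∎

### C.3 Proof of Thm. 4.2(2) and Cor. 4.3

**Exact solutions give a symmetry.** Suppose that $\theta$ solves (1) exactly, with right-hand side $b^*$. Put $S_{ri}=\sum_{l<i}a_{rl}\theta_l/p_l$, and define
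$$\sigma(0,r,i,u,v)=(1,r,i,\ u+\theta_i,\ v+S_{ri}).$$
On side $1$, let $\sigma$ be the inverse of this map. It preserves $\mu$, the cells and the column links, and it flips the labels.

On a row link with $i<N$, the argument of $\psi$ changes by $S_{ri}+a_{ri}\theta_i/p_i-S_{r,i+1}=0$. On the last link of the row, it changes by $S_{rN}+a_{rN}\theta_N/p_N-b_r^*=0$ modulo 1. Hence $\sigma$ preserves the kernel, and Lemma A.4 applies to $\mathcal M(a,b^*)$.

**LWE samples give a nearly exact solution.** Let $b_r=\langle g_r,z\rangle/q+e_r$. For $i\in I_j$, set $\theta_i=z_j\bmod p_i$, and let $b_r^*=\sum_ia_{ri}\theta_i/p_i$. By (4),
$$b_r^*=\sum_jz_j\frac{\lfloor Q_jg_{rj}/q\rfloor}{Q_j}\pmod1.$$
Since $z_j<2^\lambda$ and $Q_j\ge4^\lambda$, we get $\|b_r-b_r^*\|\le|e_r|+\lambda2^{-\lambda}$.

The kernels of $\mathcal M(a,b)$ and $\mathcal M(a,b^*)$ differ by at most $64K\max_r\|b_r-b_r^*\|$. Couple their $n$-node test graphs with the same latent variables and labels. Averaging over the noise, the graphs differ with probability at most
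$$\Delta_c=32Kn^2\big(M\lambda^{-c}+\lambda2^{-\lambda}\big).$$
Given the secret and the samples, the model description and the training graph are independent of this coupled pair. By Lemma A.4, any inductive algorithm is therefore correct on a test node of $\mathcal M(a,b)$ with probability at most $1/2+\Delta_c$.

**The distinguisher.** Fix a polynomial $n$ and a polynomial-time inductive algorithm, with average risk $\bar R_\lambda$ over $\mathcal D_\lambda$. Given $M$ pairs $(g_r,b_r)$, build the associated model and sample both graphs. Run the algorithm, and accept if it labels a uniformly chosen test node correctly.

This procedure takes polynomial time. It accepts uniform pairs with probability $1-\bar R_\lambda$, and LWE samples with probability at most $1/2+\Delta_c$. Its advantage is thus at least
$$1/2-\bar R_\lambda-\Delta_c.$$
Under Ass. 4.1, this quantity is bounded above by a negligible function, for every $c$. None of $K$, $M$, $n$, $\bar R_\lambda$ depends on $c$, and $\Delta_c$ is eventually below any given inverse polynomial when $c$ is large enough. Hence $\bar R_\lambda\ge1/2-\lambda^{-\omega(1)}$, which proves the theorem.

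For the corollary, note that $\mathfrak M_1(k)$ embeds in $\mathfrak M_d(k)$ by adding unused coordinates. Run the assumed learner with $k(\lambda)$, $m(\lambda)$ and $\varepsilon=1/10$. By Thm. 4.2(1), $\bar R_\lambda\le1/10+2^{1-\lambda}$ for large $\lambda$. For a large enough constant $c$, the distinguisher then has advantage at least $1/3$ for all large $\lambda$. The result recalled in Sec. 4.1 gives the algorithm for GapSVP. ∎
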